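# Solvability of Two-Step Nonconvex Variational Inequalities and the Dimension Modulo Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the two-step system of variational inequalities over a prox-regular set can always be solved by choosing its step sizes, when the mapping is only assumed continuous and strongly monotone. For the unit sphere of a real Hilbert space and any prescribed ratio of the two steps, the answer is yes exactly when the dimension is finite and not divisible by four. In dimensions $8,12,16,\dots$ and in infinite dimension, there are mappings arbitrarily close to the identity in the Lipschitz norm for which no pair of steps works. The answer is also yes for every $C^2$ Jordan curve in the plane, and no for a certain smooth closed curve in $\mathbb R^3$.

## 1. Introduction

The theory begun by Stampacchia [1] guarantees a solution to every strongly monotone Lipschitz variational inequality over a nonempty closed convex subset of a Hilbert space. Verma [2] studied a two-step version with step sizes $\rho,\eta>0$. In it one seeks $x,y\in C$ such that $y-x-\rho Ty$ is normal to $C$ at $x$ and $x-y-\eta Tx$ is normal to $C$ at $y$. Moudafi [3] and Petrot [4] treated this system on uniformly prox-regular sets, using the contraction principle and smallness conditions on $T$.

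When both projection steps are contractions, they have the same fixed point. The pair obtained then has $x=y$ and is just a solution of the ordinary variational inequality. On a nonconvex set, however, the system can be solvable when the ordinary inequality is not. For $Tx=(1+i)x$ on the unit circle, the inequality has no solution, while $y=ix$ solves the system with $\rho=\eta=1$. This suggests a question that does not seem to have been raised: *for a continuous strongly monotone mapping, with no smallness condition, can the steps always be chosen so that the system is solvable?*

Our aim is to answer this question for spheres and for plane curves. On the unit sphere, with the ratio $\eta/\rho$ prescribed, the answer is affirmative if and only if the dimension is finite and not a multiple of four (Theorem 4.5). Odd dimensions are covered by the hairy ball theorem. In dimensions $2,6,10,\dots$ we use a secondary obstruction, carried by the Hopf map, and monotonicity shows that a solution occurs at positive steps. In the other dimensions we construct counterexamples. If both steps are left free, the answer stays the same in every dimension other than four; that one variant we leave open. We also give an affirmative answer for all $C^2$ Jordan curves in the plane, and show that this fails for curves in space.

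The parity obstruction we use comes from the multiparameter bifurcation theory of Ize [5] and Alexander [6]. Our counterexamples are related in spirit to the conjugate-linear map without eigenvalues of Georg and Martelli [7]; see also [8]. Those works concern equations in a single vector unknown, whereas here two points are coupled and the sign of the parameter matters.

## 2. Preliminaries

Let $\mathcal H\neq\{0\}$ be a real Hilbert space with unit sphere $S$. On a complex Hilbert space, $\langle\cdot,\cdot\rangle$ denotes the real part of the inner product.

**Definition 2.1.** Let $C\subset\mathcal H$ be closed. The *proximal normal cone* $N_C^P(x)$ consists of all $z$ such that $x$ is a nearest point of $C$ to $x+tz$ for some $t>0$. The set $C$ is *uniformly $r$-prox-regular* [9] if $2r\langle z,y-x\rangle\le\|z\|\,\|y-x\|^2$ for all $x,y\in C$ and $z\in N_C^P(x)$.

The sphere is uniformly $1$-prox-regular, with $N_S^P(x)=\mathbb Rx$. A regular simple closed $C^2$ curve is also uniformly prox-regular, and its normal cones are the orthogonal complements of its tangent lines.

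A mapping $T:C\to\mathcal H$ is *$\gamma$-strongly monotone*, where $\gamma>0$, if $\langle Tx-Ty,x-y\rangle\ge\gamma\|x-y\|^2$ on $C$. It is *monotone* if this holds with $\gamma=0$.

**Lemma 2.2.** *A strongly monotone Lipschitz mapping $A:S\to\mathbb R^d$ has a monotone Lipschitz extension to $\mathbb R^d$.*

*Proof.* For small $t>0$ the mapping $I-tA$ is nonexpansive. By Kirszbraun's theorem [10] it has a nonexpansive extension $R$ to $\mathbb R^d$. Take $(I-R)/t$. □

**Definition 2.3** (compare [11]). Let $X$ be homeomorphic to $\mathbb R^{n+1}$. A continuous map $\Phi:X\to\mathbb R^n$, or a homotopy of such maps, is *admissible* if its zeros lie in a compact set. An admissible map is *inessential* if it coincides outside a compact set with a continuous map without zeros. Otherwise it is *essential*.

An admissible map is inessential exactly when its restriction to a large sphere is null-homotopic in $\mathbb R^n\setminus\{0\}$. Taking the product with the identity of $\mathbb R^m$ suspends this restriction $m$ times. The next lemma therefore restates classical facts: Freudenthal's theorem, $\pi_2(S^1)=0$, and the stable nontriviality of the Hopf map [12].

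**Lemma 2.4.**

1. *Admissible homotopies preserve essentiality.*
2. *If $\Phi$ is inessential, so is $\Phi\times\mathrm{id}_{\mathbb R^m}$. The converse holds for $n\ge4$.*
3. *For $n=2$, every admissible map is inessential.*
4. *The map $(w,\lambda)\mapsto(\lambda w,|w|-|\lambda|)$ on $\mathbb C^2$ is essential, as is its product with any $\mathrm{id}_{\mathbb R^m}$.*

The following is a form of the criterion in [5, 6].

**Lemma 2.5.** *Let $\Lambda$ be homeomorphic to $\mathbb R^2$, let $m\ge2$, and let $L:\Lambda\to M_m(\mathbb C)$ be continuous. Suppose that $\det L$ has a compact zero set and an odd winding number along a Jordan curve enclosing that set. Then, for $\kappa>0$, the map $(w,\lambda)\mapsto(L(\lambda)w,\|w\|-\kappa)$ is essential on $\mathbb C^m\times\Lambda$.*

*Proof.* Identify $\Lambda$ with $\mathbb C$ so that $L(\lambda)$ is invertible for $|\lambda|\ge1$, and put $L_0(\lambda)=\operatorname{diag}(\lambda,1,\dots,1)$. On the unit circle, both $L$ and $L_0$ represent the nonzero element of $\pi_1(GL^+(2m,\mathbb R))=\mathbb Z_2$. They are therefore homotopic on $\{|\lambda|\ge1\}$ through invertible real matrices. By Tietze's theorem this homotopy extends over the disc, so we may assume $L=L_0$.

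In the last component, replace $\|w\|$ by $|w_1|$ and then $\kappa$ by $|\lambda|$. Both linear homotopies are admissible, and Lemma 2.4(4) applies. □

**Lemma 2.6.** *Let $G$ be the space of continuous self-maps of degree one of the unit sphere of $\mathbb C^k$. Every loop in $G$ based at $I$ is homotopic, relative to the base point, to $\operatorname{diag}(e^{2il\alpha},1,\dots,1)$, $0\le\alpha\le\pi$, for some integer $l$.*

*Proof.* For $k=1$, the inclusion $SO(2)\subset G$ is a homotopy equivalence. For $d=2k\ge4$, the evaluation fibration $G\to S^{d-1}$ shows that $\pi_1(G)$ is a quotient of the fundamental group $\pi_d(S^{d-1})$ of its fibre. The $J$-homomorphism $\pi_1(SO(d-1))\to\pi_d(S^{d-1})$ is onto [12], and $\pi_1(SO(d-1))$ is generated by rotation in one plane. □

## 3. System of Nonconvex Variational Inequalities on a Sphere

Given $T:C\to\mathcal H$ and $\rho,\eta>0$, the problem of [3, 4] is to find $x,y\in C$ such that

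$$
y-x-\rho Ty\in N_C^P(x),\qquad x-y-\eta Tx\in N_C^P(y). \tag{3.1}
$$

For $x=y$ it reduces to

$$
-Tx\in N_C^P(x). \tag{3.2}
$$

Let $C=S$. The solutions of (3.2) are the *eigenvectors* of $T$, that is, the points with $Tx\in\mathbb Rx$. If $\eta=c\rho$ and $s=1/\eta$, then (3.1) says that

$$
Tx=sx+ay,\qquad Ty=csy-bx \tag{3.3}
$$

for some real $a,b$. We first study (3.3) for all real $s$, without requiring monotonicity.

**Theorem 3.1.** *Let $\mathcal H=\mathbb R^d$ with $d\equiv2\pmod4$, let $c>0$, and let $T:S\to\mathbb R^d$ be continuous and have no eigenvector. Suppose that*

$$
\gamma\le\frac{\langle Tx-Ty,x-y\rangle}{\|x-y\|^2}\le\mu\qquad(x,y\in S,\ x\ne y), \tag{3.4}
$$

*where $\gamma=-\infty$ and $\mu=+\infty$ are allowed. Then (3.3) has a solution with $x,y\in S$ linearly independent, $a,b>0$, and*

$$
\max\{s,cs\}\ge\gamma,\qquad \min\{s,cs\}\le\mu. \tag{3.5}
$$

*Proof.* Linear independence is automatic, since $x$ is not an eigenvector.

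*Step 1: reduction to Lipschitz mappings.* Put $M=\max_S\|T\|$ and $v=\min_{x\in S}\operatorname{dist}(Tx,\mathbb Rx)>0$. A solution of (3.3) with $a,b>0$ satisfies

$$
b\langle Tx,x\rangle+a\langle Ty,y\rangle=(b+ca)s,\qquad a=\|Tx-sx\|,\qquad b=\|Ty-csy\|.
$$

Hence $|s|\le M/\min\{1,c\}$, and $a,b$ are bounded above and are at least $v$.

Let $\varphi_n\ge0$ be a smooth approximate identity on $SO(d)$, and set $T_nx=\int g^{-1}T(gx)\varphi_n(g)\,dg$. These mappings are smooth, satisfy (3.4), and converge uniformly to $T$. For large $n$ they have no eigenvector, and the bounds above allow their solutions to pass to the limit. We may therefore assume that $T$ is Lipschitz and that $\gamma,\mu$ are finite.

*Step 2: an auxiliary map.* Let $X=\mathbb R^d\times\mathbb R^d\times(0,\infty)^2\times\mathbb R$, which is homeomorphic to $\mathbb R^{2d+3}$. For continuous families $P_s,Q_s:\mathbb R^d\to\mathbb R^d$, $s\in\mathbb R$, define $\Phi:X\to\mathbb R^{2d+2}$ by

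$$
\Phi(x,y,a,b,s)=\big(P_sx-ay,\ Q_sy+bx,\ \|x\|-1,\ \|y\|-1\big).
$$

Call a family $P$ *regular* if no $P_s$ vanishes on $S$ and, for some $s_0$, we have $s\langle P_sx,x\rangle<0$ whenever $x\in S$ and $|s|\ge s_0$.

At a zero of $\Phi$,

$$
b\langle P_sx,x\rangle+a\langle Q_sy,y\rangle=0,\qquad a=\|P_sx\|,\qquad b=\|Q_sy\|.
$$

Thus regular families give an admissible map. Likewise, deformations through regular families with a common $s_0$ give admissible homotopies. Only the values on $S$ matter, because two extensions can be joined linearly without changing the zeros.

We take $P_s=T_s-sI$ and $Q_s=T_s-csI$, where $T_s$ is any continuous family of extensions of $T$ to $\mathbb R^d$. These families are regular. The zeros of $\Phi$ are the solutions of (3.3) with $a,b>0$.

*Step 3: $\Phi$ is essential.* Write $\mathbb R^d=\mathbb C^k$, with $k$ odd. Moving $c$ to $1$ deforms $Q$ to $P$. By convex combination for large $|s|$, followed by normalization, we deform $P$ so that $P_s(S)\subset S$, with $P_s=I$ for $s\le-s_0$ and $P_s=-I$ for $s\ge s_0$. Here $s_0$ may have been enlarged.

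Let $\alpha(s)$ increase continuously from $0$ to $\pi$ on $[-s_0,s_0]$ and be constant on each side of this interval. Applying Lemma 2.6 to the loop $e^{-i\alpha(s)}P_s$, we deform both families to

$$
R_s=\operatorname{diag}\big(e^{in\alpha(s)},e^{i\alpha(s)},\dots,e^{i\alpha(s)}\big),\qquad n=2l+1.
$$

The matrices $R_s$ are unitary. Hence the following linear homotopies, performed in order, leave the zero set unchanged:

- replace the third component by $a-1$, and then by $\log a$;
- replace the first component by $R_sx-y$;
- replace the fourth component by $\|w\|-\sqrt2$, where $w=(x,y)$.

The result is the product of the coordinate $\log a$ with the map

$$
(w,b,s)\mapsto\big(L(b,s)w,\ \|w\|-\sqrt2\big),\qquad L(b,s)=\begin{pmatrix}R_s&-I\\ bI&R_s\end{pmatrix}.
$$

We have

$$
\det L(b,s)=\big(e^{2in\alpha(s)}+b\big)\big(e^{2i\alpha(s)}+b\big)^{k-1}.
$$

Its zeros lie inside the rectangle $[1/2,2]\times[-s_0,s_0]$. It is positive on the sides $s=\pm s_0$. Its argument has total change $0$ along $b=2$, and $2\pi(n+k-1)$ along $b=1/2$. The winding number is therefore $\pm(n+k-1)$, which is odd. By Lemmas 2.5 and 2.4, $\Phi$ is essential.

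*Step 4: location of a zero.* Condition (3.5) defines a nonempty compact interval of values of $s$. Suppose that $\Phi$ has no zero over this interval. By compactness, it has none over a larger interval $[s_-,s_+]$ for which

$$
\gamma':=\max\{s_-,cs_-\}<\gamma,\qquad \mu':=\min\{s_+,cs_+\}>\mu.
$$

Apply Lemma 2.2 to $T-\gamma'I$ and to $\mu'I-T$. This gives Lipschitz extensions $T_-$ and $T_+$ of $T$ such that $T_--\gamma'I$ and $\mu'I-T_+$ are monotone. Take $T_s=T_-$ for $s\le s_-$ and $T_s=T_+$ for $s\ge s_+$, and interpolate linearly in between.

The restriction of $\Phi$ to $X_-=X\cap\{s<s_-\}$ is admissible. Write $\lambda=(a,b,s)$, and let $\Phi_1,\Phi_2$ be the two vector components of $\Phi$. For fixed $\lambda$ with $s<s_-$, the mapping

$$
(x,y)\mapsto(b\Phi_1,a\Phi_2)=(bP_sx-aby,\ aQ_sy+abx)
$$

is Lipschitz and strongly monotone, because its coupling terms are skew. It is thus a bijection of $\mathbb R^{2d}$. By invariance of domain, $(x,y,\lambda)\mapsto(\Phi_1,\Phi_2,\lambda)$ is a homeomorphism of $X_-$ onto itself.

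In these coordinates $\Phi$ has the form $(\xi,\lambda)\mapsto(\xi,g(\xi,\lambda))$, with $g$ taking values in $\mathbb R^2$. The homotopy $(\xi,g(t\xi,\lambda))$, $0\le t\le1$, has a fixed zero set. Since $\lambda$ ranges over a copy of $\mathbb R^3$, Lemma 2.4(3) shows that $g(0,\cdot)$ is inessential. Hence $\Phi|_{X_-}$ is inessential.

The same argument applies on $X_+=X\cap\{s>s_+\}$, where $-(b\Phi_1,a\Phi_2)$ is strongly monotone. All zeros of $\Phi$ can therefore be removed by changing it on a compact subset of $X_-\cup X_+$. This contradicts Step 3. □

We now obtain the existence theorem for (3.1).

**Theorem 3.2.** *Let $\dim\mathcal H$ be finite and not divisible by four, and let $T:S\to\mathcal H$ be continuous and $\gamma$-strongly monotone. For every $c>0$ there are $\rho>0$ and $\eta=c\rho$, with $\min\{\rho,\eta\}\le1/\gamma$, for which (3.1) is solvable on $S$. If $T$ is also $\mu$-Lipschitz, one can require in addition that $\max\{\rho,\eta\}\ge1/\mu$.*

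*Proof.* An eigenvector solves (3.1) for all steps. In odd dimension an eigenvector exists, because the tangential part of $T$ must vanish somewhere. In the remaining case, apply Theorem 3.1. Then (3.5) gives $s>0$, and we take $\eta=1/s$ and $\rho=1/(cs)$. □

**Remark 3.3.** (i) For $T=(\gamma+i)I$ on $\mathbb C^k$, the system is solvable exactly when $1/\rho+1/\eta=2\gamma$. Thus the bound $1/\gamma$ is sharp for equal steps.

(ii) Theorem 3.2 covers the sums $T_1+T_2$ considered in [4], with $T_1$ continuous and $\gamma$-strongly monotone and $T_2$ Lipschitz with constant $\mu_2<\gamma$. One replaces $\gamma$ by $\gamma-\mu_2$.

(iii) In the solutions given by Theorem 3.1 with $s>0$, the point $x$ is the nearest point of $S$ to $y-\rho Ty$, whereas $y$ is the farthest point from $x-\eta Tx$. These solutions are not fixed points of the projection algorithm of [3, 4].

(iv) For linear $T$ and $c=1$, equations (3.3) describe an invariant plane, and $s$ is the real part of an eigenvalue. Theorem 3.1 is thus a nonlinear form of the existence of invariant planes, together with Bendixson's bounds on the real parts of eigenvalues.

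## 4. Dimensions in Which No Solution Need Exist

In this section $\dim\mathcal H$ is infinite or divisible by four. We may then regard $\mathcal H$ as a Hilbert sum of copies of $\mathbb C^2$, and define $j(u_1,u_2)=(-\bar u_2,\bar u_1)$ on each copy. The map $j$ is a conjugate-linear isometry with $j^2=-I$ and $ju\perp\mathbb Cu$.

Let $B:S\to\mathcal H$ be Lipschitz with $Bu\perp\mathbb Cu$, and extend it by positive homogeneity. For small $\varepsilon>0$, the mapping $I+\varepsilon B$ is a bi-Lipschitz homeomorphism of $\mathcal H$. For $x\in S$ put

$$
w=(I+\varepsilon B)^{-1}x,\qquad Vx=i(w-\varepsilon Bw),\qquad u(x)=w/\|w\|. \tag{4.1}
$$

Then $u$ and $V$ are Lipschitz, $\|Vx\|=1$, and $Vx\perp x$. The Lipschitz constant of $V-iI$ is $O(\varepsilon)$.

**Lemma 4.1.** *Let $x,y\in S$ satisfy $Vx,Vy\in\operatorname{span}\{x,y\}$, and write $u=u(x)$ and $u'=u(y)$. Then $y=\cos\theta\,x+\sin\theta\,Vx$ with $\sin\theta\ne0$, and*

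$$
u'=e^{i\theta}u,\qquad e^{i\theta}B(e^{i\theta}u)=Bu. \tag{4.2}
$$

*Suppose further that $Tx=h(u(x))x+f(u(x))Vx$, with real functions $h$ and $f>0$. Then every solution of (3.1) on $S$ satisfies the hypothesis above, and*

$$
1/\eta=h(u)-f(u)\cot\theta,\qquad 1/\rho=h(u')+f(u')\cot\theta. \tag{4.3}
$$

*Proof.* The span is a plane with orthonormal bases $(x,Vx)$ and $(y,Vy)$. We have $\langle ix,Vx\rangle=\|w\|^2-\varepsilon^2\|Bw\|^2>0$, and likewise $\langle iy,Vy\rangle>0$. Since the form $\langle i\cdot,\cdot\rangle$ is alternating, the two bases have the same orientation. Thus

$$
y=\cos\theta\,x+\sin\theta\,Vx,\qquad Vy=-\sin\theta\,x+\cos\theta\,Vx,
$$

with $\sin\theta\neq0$. It follows that $y\mp iVy=e^{\pm i\theta}(x\mp iVx)$. Since $x-iVx=2w$ and $x+iVx=2\varepsilon Bw$, we obtain (4.2).

A solution of (3.1) satisfies $Tx-\eta^{-1}x\in\mathbb Ry$ and $Ty-\rho^{-1}y\in\mathbb Rx$, so $Vx$ and $Vy$ lie in the span. Substituting $Vx=(y-\cos\theta\,x)/\sin\theta$ and $Vy=(\cos\theta\,y-x)/\sin\theta$ gives (4.3). □

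**Theorem 4.2.** *Let $\dim\mathcal H\in\{8,12,16,\dots\}$ or $\dim\mathcal H=\infty$, and let $0<\delta<1$. There is a mapping $T:S\to\mathcal H$ such that*

(a) *both the supremum norm and the Lipschitz constant of $T-I$ are at most $\delta$, so that $T$ is $(1-\delta)$-strongly monotone;*

(b) *the system (3.1) has no solution on $S$ for any $\rho,\eta>0$.*

*Proof.* Let $e_1,e_2=je_1,e_3$ be the first three complex coordinate vectors. For $u\in S$, let $\Pi_u$ be the orthogonal projection onto $(\mathbb Cu+\mathbb Cju)^\perp$. Define a real-linear map $m_u:\mathbb C\to(\mathbb Cu)^\perp$ by

$$
m_u(\zeta)=\zeta\,\Pi_ue_1+\bar\zeta\,\bar u_2^{\,2}\,\Pi_ue_3+i\operatorname{Re}(\zeta u_1)\,ju.
$$

Its values are orthogonal to $ju$ in the real sense. Moreover, $\lambda m_{\lambda u}(\zeta)=m_u(\lambda\zeta)$ whenever $|\lambda|=1$.

We claim that $m_u\neq0$. Otherwise $\Pi_ue_1=0$, $\bar u_2^{\,2}\Pi_ue_3=0$ and $u_1=0$. The first equality gives $\mathbb Cu+\mathbb Cju=\mathbb Ce_1+\mathbb Ce_2$. Hence $|u_2|=1$ and $\Pi_ue_3=e_3$, which contradicts the second equality.

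Now set

$$
Bu=m_u(1)+\langle m_u(1),m_u(i)\rangle\,ju.
$$

This mapping is Lipschitz, $Bu\perp\mathbb Cu$, and for $|\lambda|=1$,

$$
\lambda B(\lambda u)=m_u(\lambda)+\langle m_u(\lambda),m_u(i\lambda)\rangle\,ju.
$$

Suppose that $\lambda B(\lambda u)=Bu$ with $|\lambda|=1$ and $\lambda\ne1$. Then $m_u(\lambda)=m_u(1)$, so $m_u$ has rank one. Write $m_u(\zeta)=\operatorname{Re}(\zeta\kappa)\,p$ with $|\kappa|=1$ and $p\ne0$. The equality $\operatorname{Re}(\lambda\kappa)=\operatorname{Re}\kappa$ gives $\lambda\kappa=\bar\kappa\ne\kappa$. Comparing the coefficients of $ju$ gives $\operatorname{Re}\kappa\operatorname{Im}\kappa=0$. Hence $\kappa=\pm i$ and $\lambda=-1$.

Thus (4.2) is impossible when $\sin\theta\ne0$. By Lemma 4.1, $T=I+tV$ satisfies (b) for every $t>0$. It satisfies (a) when $t$ is small. □

In dimension four there is no vector $e_3$. We replace it by a telescoping sum, as in the proof of the mean ergodic theorem.

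**Lemma 4.3.** *Let $\phi:S^3\to S^3$ and $F:S^3\to[-2,2]$ be Lipschitz, and suppose that $F$ is nonconstant on every forward orbit of $\phi$. Then there is a Lipschitz function $\beta:S^3\to\mathbb C$ with $\beta(\phi u)\ne\beta(u)$ for all $u$. If $\phi$ is odd and $F$ is even, then $\beta$ can be taken even.*

*Proof.* By compactness there is $N$ such that $F(u),\dots,F(\phi^Nu)$ are never all equal. Put $v=e^{iF}$ and $\beta=\sum_{n=0}^{N-1}(N-n)\,v\circ\phi^n$. Then

$$
\beta-\beta\circ\phi=Nv-\sum_{n=1}^Nv\circ\phi^n.
$$

This never vanishes, by strict convexity of the unit disc. □

**Theorem 4.4.** *Let $\dim\mathcal H=4$ and $c>0$. There is a strongly monotone Lipschitz mapping $T:S\to\mathcal H$ such that (3.1) has no solution on $S$ for any $\rho>0$ and $\eta=c\rho$.*

*Proof.* We use Lemma 4.1 with $Bu=\beta(u)ju$. The second equation in (4.2) then reads $\beta(u')=\beta(u)$.

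*Case $c\ne1$.* Take $f=1$ and a constant $h=K>1$. By (4.3), a solution has $\cot\theta=K(c-1)/(c+1)$. Choose $K$ so that a root $\theta_0$ of this equation is an irrational multiple of $\pi$. Every solution then has $u'=\pm\phi u$, where $\phi u=e^{i\theta_0}u$.

Each forward orbit of $\phi$ is dense in a circle $\{\lambda u:|\lambda|=1\}$, and the even function $F(u)=\operatorname{Re}(u_1^2+u_2^4)$ is nonconstant on every such circle. Lemma 4.3 supplies an even $\beta$ that excludes all solutions. For small $\varepsilon$, the mapping $T=KI+V$ is strongly monotone.

*Case $c=1$.* Exchanging $x$ and $y$ changes the sign of $\theta$. We may thus assume that $\theta=\pi/2+\omega$ with $|\omega|<\pi/2$.

Let $z=(0,e^{i\pi/4})$ and $O=\{z,iz,-z,-iz\}$. Choose real Lipschitz functions $g$ and $f\ge1$ whose values at these four points are $(0,1,0,0)$ and $(3,1,1,1)$, respectively. Put $h=K+\delta g$ and

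$$
q(u,u')=\frac{g(u')-g(u)}{f(u)+f(u')}.
$$

For $\rho=\eta$, equations (4.3) give $\omega=\arctan\big(\delta\,q(u,ie^{i\omega}u)\big)$. For small $\delta>0$ the right side is a contraction in $\omega$. The equation thus has a unique solution $\omega(u)$, which is Lipschitz in $u$ and equals $\delta q(u,iu)+O(\delta^2)$ uniformly.

Hence every solution has $u'=\phi u$, where $\phi u=ie^{i\omega(u)}u$ does not depend on $K$, $\beta$ or $\varepsilon$. Furthermore,

$$
\phi^4u=e^{i(\delta D(u)+O(\delta^2))}u,\qquad D(u)=\sum_{n=0}^3q(i^nu,i^{n+1}u).
$$

On $O$ we have $D=\frac14-\frac12=-\frac14$.

Let $U=\{D<-1/8\}\cap\{\operatorname{Re}u_2^4<0\}$, an open neighbourhood of $O$. Every circle $\{\lambda u\}$ contains an arc of length $\pi/4$ outside $U$. For small $\delta$, the map $\phi^4$ moves points of $U$ along these circles in a fixed direction, through angles between $\delta/16$ and $\pi/8$. Every forward orbit therefore meets the complement of $U$.

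The function $F(u)=\operatorname{Re}(u_1+u_2^2)$ is constant on $\{u,iu,-u,-iu\}$ only when $u\in O$. By compactness, for small $\delta$ it is nonconstant on $\{u,\phi u,\phi^2u,\phi^3u\}$ for all $u\notin U$. So $F$ is nonconstant on every forward orbit, and Lemma 4.3 supplies a function $\beta$ that excludes all solutions.

Finally, fix a small $\varepsilon$. Since $T-KI$ is Lipschitz and independent of $K$, the mapping $T$ is strongly monotone for large $K$. □

Theorems 3.2, 4.2 and 4.4 combine into the following classification.

**Theorem 4.5.** *Let $c>0$. The following statements are equivalent:*

(a) *for every continuous strongly monotone $T:S\to\mathcal H$, the system (3.1) is solvable on $S$ for some $\rho>0$ and $\eta=c\rho$;*

(b) *the same holds for every strongly monotone Lipschitz $T:S\to\mathcal H$;*

(c) *$\dim\mathcal H$ is finite and not divisible by four.*

*If $\dim\mathcal H\ne4$, the equivalence remains true when $\rho$ and $\eta$ may be chosen independently.*

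**Remark 4.6.** The mapping in Theorem 4.4 depends on $c$. We do not know whether a single strongly monotone mapping on $S^3$ can exclude all pairs $(\rho,\eta)$.

**Remark 4.7.** By Theorem 3.1, every continuous nowhere vanishing tangent field on $S^{4m+1}$ is tangent to some great circle at two distinct nonantipodal points. The field $V$ in the proof of Theorem 4.2 shows that this fails on $S^{4m+3}$ for every $m\ge1$.

## 5. Further Results

We now turn to regular simple closed $C^2$ curves, and write $\tau_x$ for the unit tangent at $x$. The system (3.1) becomes

$$
\langle y-x,\tau_x\rangle=\rho\langle Ty,\tau_x\rangle,\qquad \langle x-y,\tau_y\rangle=\eta\langle Tx,\tau_y\rangle. \tag{5.1}
$$

For $T=0$, its solutions with $x\ne y$ are the double normals of the curve; compare Kuiper [13].

**Theorem 5.1.** *Let $C\subset\mathbb R^2$ be a regular $C^2$ Jordan curve, and let $T:C\to\mathbb R^2$ be continuous and strongly monotone. For every $c>0$, the system (3.1) is solvable for some $\rho>0$ and $\eta=c\rho$.*

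*Proof. Case 1: some point $x_0\in C$ is not an endpoint of a diameter.* Use arclength to identify $(C\setminus\{x_0\})^2$ with an open square, and let $E(x,y)=\|x-y\|^2/2$. The maximum of $E$ on $C\times C$ exceeds its maximum on the pairs that contain $x_0$. By Sard's theorem there is a regular value strictly between these two numbers.

A component of the corresponding level set is a Jordan curve $\Gamma$ in the square. Along $\Gamma$ the gradient $\nabla E$ is normal and nonzero, so it has winding number one. Now (5.1) reads

$$
\nabla E+\big(\rho\langle Ty,\tau_x\rangle,\ \eta\langle Tx,\tau_y\rangle\big)=0.
$$

It therefore has a solution inside $\Gamma$ for all sufficiently small $\rho,\eta$.

*Case 2: every $x\in C$ is an endpoint of a diameter $[x,x']$.* Then $C$ is strictly convex, and $[x,x']$ is normal to $C$ at both ends. Orient $C$ counterclockwise. We may assume that (3.2) has no solution and, after a reflection, that $\langle Tx,\tau_x\rangle>0$ on $C$.

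Consider the pairs with $\tau_y=e^{i\theta}\tau_x$ and $0<\theta<\pi$. For these, $\langle y-x,\tau_x\rangle>0>\langle x-y,\tau_y\rangle$. Put

$$
p=\frac{\langle Ty,\tau_x\rangle}{\langle y-x,\tau_x\rangle},\qquad q=\frac{\langle Tx,\tau_y\rangle}{\langle x-y,\tau_y\rangle}.
$$

It suffices to find a pair with $p=cq>0$.

We use the Debrunner–Flor theorem [14]: if $A$ is monotone on a subset of a compact convex set $K\subset\mathbb R^2$ and $\psi:K\to\mathbb R^2$ is continuous, then some $z\in K$ satisfies $\langle Ax-\psi(z),x-z\rangle\ge0$ for all $x$ in the domain of $A$. Taking $K=\operatorname{conv}C$, $A=T-\gamma I$ and $\psi(z)=-\gamma z$, we obtain

$$
\langle Tx,x-z\rangle\ge\gamma\|x-z\|^2\qquad(x\in C).
$$

If $z$ belonged to $C$, letting $x\to z$ from both sides would give $\langle Tz,\tau_z\rangle=0$. So $z$ is interior to $K$, and we translate it to the origin.

Choose $(x,y)\in C\times C$ maximizing $\det(x,y)$. Then $\tau_x=y/\|y\|$ and $\tau_y=-x/\|x\|$. This pair has $0<\theta<\pi$ and $p,q>0$.

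If $p\ge cq$, fix $x$ and increase $\theta$ towards $\pi$. The function $\langle Tx,e^{i\theta}\tau_x\rangle$ changes sign exactly once in $(0,\pi)$, so $q$ stays positive, while $p$ is eventually negative. If $p<cq$, fix $y$ and decrease $\theta$ towards $0$. Then $p$ stays positive, while $q$ is eventually negative. In both cases we pass through a pair with $p=cq>0$. □

Theorem 5.1 does not extend to curves in space, even for linear mappings.

**Theorem 5.2.** *There are a smooth simple closed curve $C\subset\mathbb R^3$ and a strongly monotone linear mapping $T$ such that (3.1) has no solution for any $\rho,\eta>0$.*

*Proof.* In $\mathbb C\times\mathbb R$, for $0<\varepsilon<1$, let

$$
x(t)=\Big(\sqrt{1-\varepsilon^2\cos^23t}\;e^{it},\ \varepsilon\cos3t\Big),\qquad T(w,s)=\big((1+20i)w,\ \varepsilon^{-2}s\big).
$$

The mapping $T$ is $1$-strongly monotone. The curve lies on the unit sphere and satisfies $x(t+\pi)=-x(t)$.

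The function $\theta\mapsto\langle x(t+\theta),\dot x(t)\rangle$ vanishes at multiples of $\pi$. As $\varepsilon\to0$, it tends to $\sin\theta$ in $C^1$, uniformly in $t$. For small $\varepsilon$ it therefore has the sign of $\sin\theta$.

After exchanging the two points and the two steps if necessary, a solution has the form $(x(t),x(t+\theta))$ with $0\le\theta\le\pi$. Then (5.1) gives

$$
\langle Tx(t+\theta),\dot x(t)\rangle\ge0\ge\langle Tx(t),\dot x(t+\theta)\rangle.
$$

If solutions existed along a sequence $\varepsilon\to0$, a limit point $(t,\theta)$ would satisfy

$$
\sin\theta+20\cos\theta-3\cos3(t+\theta)\sin3t\ \ge\ 0\ \ge\ -\sin\theta+20\cos\theta-3\cos3t\,\sin3(t+\theta).
$$

These inequalities force $|\cos\theta|\le1/5$. But then the left expression minus the right one equals

$$
2\sin\theta+3\sin3\theta=\sin\theta\,(12\cos^2\theta-1)<0,
$$

a contradiction. Hence every sufficiently small $\varepsilon$ gives the required example. □
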